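\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Pb}{\mathbf P}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Long-time firing statistics of Poisson-driven networks of spiking neurons with one-impulse delay lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite networks of non-refractory threshold neurons, such as leaky integrate-and-fire or binding neurons, are considered. Each neuron has threshold at least 2 and its own Poisson input. Neurons are connected by excitatory or fast inhibitory lines with fixed delays. A line holds one impulse at a time, no single line can trigger a resting neuron, autapses do not branch, and simultaneous excitation acts before inhibition. The wiring and the delays are otherwise arbitrary.

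We determine exactly what such a network remembers about its initial state as time tends to infinity. The only lasting memory is a \emph{clock}: a set of lines whose release times are arithmetic progressions covering one another often enough to reach the firing thresholds. The network forgets its initial state if and only if its delays admit no such covering, and then it forgets exponentially fast. This holds for all delays outside finitely many hyperplanes.

Noise never destroys a clock, but it can build one. It does so with probability one for a single neuron whose excitatory autapses admit a covering. It also does so in every strongly connected aperiodic excitatory network with a common delay, no autapses, and in-degrees equal to the thresholds. For the latter networks we express the long-run interspike interval distribution exactly through that of the isolated neuron. It has a $\delta$-peak whose weight does not depend on the network size.

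\medskip\noindent
{\bf Keywords.} spiking neural network; Poisson stochastic process; delayed feedback; stationary regime; covering system; interspike interval statistics
\end{abstract}

\section{Introduction}

Spike trains look random, and the Poisson process is the usual first model for them. Recordings from the parietal cortex, however, show much more regularity than this model permits, \cite{Maimon,Averbeck}. One possible source of regularity is delayed feedback. A neuron in a reverberating network receives, some time later, the consequences of its own spikes.

Shchur and Vidybida \cite{SV} studied this effect for one neuron with threshold 2, stimulated with a Poisson stream and exciting itself through a line which holds a single impulse. They expressed the probability density function (PDF) $p(t)$ of interspike intervals (ISI) through the PDF $p^0(t)$ of the same neuron without feedback, and found a Dirac $\delta$-peak at the delay. The fast inhibitory line is treated in \cite{VS}, and the non-Markov character of the output in \cite{V15}. In these papers the single neuron stands in for a network, whose rigorous treatment is left open in \cite{SV}. The calculations are made in a stationary regime, which is expected to set in once the initial state is forgotten, \cite[Sec.~2.3]{V15}.

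For a network, it is not clear that the initial state is ever forgotten. Ergodicity is known for models in which firing is itself random, \cite{BM,GL}, or in which impulses take effect after random times, \cite{LCY}. Here both the neurons and the delays are deterministic, and the network may sustain its own activity. Without noise, nets of binding neurons have many different periodic regimes, \cite{V11}.

The aim of this paper is to find what survives when every neuron is given an independent Poisson input. We allow any finite wiring, any delays, any thresholds $m\ge2$ and any monotone decay of excitation. The restrictions are listed in Sec.~\ref{methods}. In brief, there is no refractoriness, each line holds one impulse and is subthreshold by itself, autapses do not branch, and excitation wins a tie with inhibition.

The answer is arithmetical. A line which is refilled at the very moment it is emptied delivers impulses along an arithmetic progression. Several such lines can keep each other running whatever the input does, provided that their progressions cover one another, Eq.~(\ref{cover}). We call this a clock. Our main result, Theorem~\ref{main}, is that the clock is the \emph{whole} long-time memory of the network. For any two initial states, the total variation distance between the distributions at time $t$ tends to the distance between the distributions of the final clocks, Eq.~(\ref{relation}). If no clock is possible, there is a unique stationary regime, which is approached exponentially fast and uniformly in the initial state, Theorem~\ref{alt}. No smallness of the total coupling is needed. A clock is possible only at an exact low-order resonance of delays, Corollary~\ref{res}.

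Further, we show that noise can create a clock. For a single neuron with excitatory autapses it does so whenever a clock is possible, Theorem~\ref{single}. Covering systems of congruences, introduced by Erd\H os \cite{Erdos}, provide examples. A neuron with threshold 2 and unit excitatory autapses with delays $1,2,3,4,6$ forgets its past. After one more autapse, with delay $12$, is added, it almost surely locks forever into an exact rhythm.

Finally, we consider excitatory networks with a common delay and no autapses, in which the only possible clock is complete synchrony. They synchronize with probability one from every initial state if and only if their graph is aperiodic, Theorem~\ref{sync}. This yields an exact relation between $p(t)$ and $p^0(t)$ in networks of arbitrary size, Eq.~(\ref{pdf}).

Some of the ideas used are borrowed. Proving a Doeblin bound by treating the noise as a control is standard, \cite[Ch.~7]{MT}, and so is the link between total variation and the tail $\sigma$-field, \cite{Th}. Aperiodicity is used to spread synchrony in deterministic oscillator networks in \cite{NF}, and synchrony as an absorbing state of a randomized network appears in \cite{Lyu}. The new work is the uniform control of the phases of the lines, including states arbitrarily close to a clock.

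\section{Methods}\label{methods}

\subsection{Class of neuronal models}

The network has finitely many neurons. Each satisfies the following conditions, adapted from \cite{SV,VS}. All parameters may depend on the neuron $v$.
\begin{itemize}
\item Cond0: The depolarization is $V(t)=h\sum_i y(t-t_i)$, where $t_i\le t$ are the moments of excitatory impulses received since the last reset. The neuron fires as soon as $V(t)>V_0$.
\item Cond1: The neuron receives external excitatory impulses from a Poisson stream of intensity $\lambda>0$. The streams of different neurons are independent.
\item Cond2: Firing resets the neuron to rest, $V=0$, with no refractory period.
\item Cond3: The function $y$ is non-negative and non-increasing, and $y(0)=y(0+)=1$.
\item Cond4: The neuron has threshold $m=m_v\ge2$, that is, $(m-1)h\le V_0<mh$.
\end{itemize}
The leaky integrate-and-fire neuron, the perfect integrator and the binding neuron belong to this class.

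\subsection{Type of connections}

There is a finite non-empty set $E$ of lines with the following properties.
\begin{itemize}
\item Prop1: A line $e$ has a source neuron $\sigma(e)$ and a delay $\Delta_e>0$.
\item Prop2: A line is either empty or busy. A spike of its source fills it if it is empty, and is ignored otherwise. After the time $\Delta_e$ the line is \emph{released}. It can accept a spike fired at the moment of release.
\item Prop3: On release, the line delivers to each neuron $v$ either $k_{ev}\in\{0,\dots,m_v-1\}$ simultaneous excitatory impulses, identical to the external ones, or an inhibitory impulse which resets $v$ to rest. In the second case we put $k_{ev}=0$. If impulses of both kinds coincide, the excitatory ones are added and the threshold is tested first.
\item Prop4: Lines with the same source have different delays. A line acting on its own source (an autapse) acts on no other neuron.
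\end{itemize}
Prop2 is the rule of \cite{SV,V15}. Two initially empty lines with the same source and delay would always be in the same state. The first part of Prop4 says that they are counted as one branching line.

Put $D=\max_e\Delta_e$. Fix $0<\theta<\min_e\Delta_e$ such that $mh\,y(\theta)>V_0$ for every neuron. As in the model-invariant initial segment of \cite{VS}, the decay plays no role on intervals this short:
\begin{itemize}
\item[(N1)] A neuron which has received fewer than $m$ excitatory impulses since it was at rest does not fire.
\item[(N2)] Suppose that a neuron receives at least $m$ excitatory impulses in an interval of length at most $\theta$, with no inhibitory impulse in that interval before the last of them. Then it fires in that interval.
\end{itemize}

The state $X_t$, taken just after the events at time $t$, lists the times-to-live in the busy lines and the ages of the impulses stored in the neurons. It is a time-homogeneous strong Markov process.

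\subsection{Biological justification}

Autapses are known in real neurons, \cite{Bekkers}, but most feedback passes through other cells. This is why arbitrary wiring is considered. The inhibitory impulse in Prop3 is the fast $Cl$-type impulse of \cite{VS}, and Prop2 is a crude form of the limited transmission rate of a connection. Exact relations between delays are not to be expected in tissue. They are usual in digital hardware and in simulations. Both situations are covered below.

\subsection{Phases and clocks}

The \emph{phase} $\Phi_e(t)\in\mathbb R/\Delta_e\ZZ$ of a busy line is the moment of its next release, modulo $\Delta_e$. For an empty line put $\Phi_e(t)=t$. Thus the phase is continuous, stays constant while the line is busy, and grows at unit speed while it is empty. The \emph{beats} of a line with phase $x_e$ are the points of the progression $A_e=x_e+\Delta_e\ZZ$.

A \emph{clock} is a set $L$ of lines, together with their phases, such that
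\begin{equation}\label{cover}
\sum_{f\in L:\ t\in A_f}k_{f\sigma(e)}\ \ge\ m_{\sigma(e)}
\qquad\text{for all } e\in L,\ t\in A_e .
\end{equation}
The empty set is a clock. We say that the network \emph{admits a clock} if (\ref{cover}) has a solution with $L\ne\emptyset$. This property does not involve $\lambda$ or $y$.

Among the lines busy at time $t$, taken with their current phases, a union of clocks is a clock. Denote the largest one by $C_t$. At the first beat of $C_t$ after $t$, all its lines having this beat are released. By (\ref{cover}) their sources fire, so these lines are refilled at once. Repeating the argument, we see that $C_t\subset C_{t'}$ for $t<t'$, with unchanged phases, for every input. Hence $C_t$ is eventually constant. Its limit $C_\infty$, which includes the phases, is the \emph{final clock}.

\section{Results}

\subsection{Long-time behavior: general relation}\label{general}

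The strategy is to show that, from any state and with probability bounded below, the noise either enlarges the clock or erases everything except the clock.

Until the end of Sec.~\ref{erase}, a clock $C$, possibly empty, is fixed, and only states containing $C$ are considered. The $n$ lines outside $C$ are called \emph{free}. Their phases form a point $\Phi(t)$ of an $n$-dimensional torus $\TT$, which we equip with the maximum metric. A point $x\in\TT$, together with $C$, assigns beats to all lines. Constants may depend on the network and on $C$, but never on the starting time or state.

Two lines are in the same \emph{class} at $x$ if their delays are commensurate and their beats differ by rational multiples of these delays. This is an equivalence relation. The beats of one class form a periodic pattern. Lines from different classes have at most one common beat, so after some moment every beat belongs to one class only. We call such beats \emph{late}. A point is \emph{generic} if every free line is alone in its class.

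\subsubsection{Control of the input}\label{control}

Divide time into slots of length $\ell\le\theta$. In a slot, a neuron may be given one of the following instructions:
\begin{itemize}
\item \emph{fire}: fire during the slot, and receive no external impulse between the first spike in the slot and the end of the slot;
\item receive exactly $j$ external impulses, where $0\le j\le m$.
\end{itemize}
Since $\ell<\min_e\Delta_e$, the releases in a slot are determined by the state at its beginning. Given that state, the neurons evolve independently during the slot. At most $|E|$ inhibitory impulses reach a neuron, so $(|E|+1)m$ external impulses make it fire, by (N2). After the first spike, no further external impulse comes with probability at least $e^{-\lambda\ell}$. Therefore any set of instructions for a slot is obeyed with conditional probability at least some $q=q(\ell)>0$. A \emph{program} of $M$ slots, whose instructions may depend on the past, is obeyed with probability at least $q^M$.

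By \emph{default}, every neuron is told to fire in every slot. Then no line stays empty for longer than $2\ell$. A \emph{pause} of a neuron on $]\alpha;\beta[$ with \emph{charge} $j<m$ means $j$ external impulses in the first slot of this interval and none in its other slots. The charge is zero unless stated otherwise.

Programs will be scheduled as follows. We are given $x\in\TT$, a number $Q>0$ (equal to $1$ unless specified), and a bounded interval $I$ containing finitely many planned pauses, whose ends are not beats. Mark these ends, and the beats within distance $D$ of $I$. Let $\eps>0$ be less than a tenth of $\theta$ and of every distance between distinct marked moments. The set
\begin{equation}\label{bohr}
\{\tau\in Q\ZZ:\ \operatorname{dist}(\tau,\Delta_e\ZZ)<\eps\ \text{ for all }e\in E\}
\end{equation}
consists of return times of a torus rotation, so it has bounded gaps. Hence there is $T$ such that, for each starting time $s$, it contains a $\tau$ with $\tau+I\subset[s+2D;s+T]$. Choose $\ell$ with $2\ell(T/\theta+2)<\eps$, and take the slots from the grid $\tau+\ell\ZZ$. Execute the pauses shifted by $\tau$, with their ends rounded to the grid. In all other slots beginning in $[s;s+T]$ use the default. \emph{When describing a program we count time from $\tau$.}

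Such a program is obeyed with probability at least $q^{T/\ell+1}$. If it is obeyed and $\Phi(s)$ is within $\eps$ of $x$, the following holds.
\begin{itemize}
\item[(R1)] Idle periods of length at most $2\ell$ add less than $\eps$ in total to a phase. So, until a line is delayed by a pause, it is released in $I$ once within $3\eps$ of each of its beats, and at no other moments. A line of $C$ whose delay divides $Q$ is released exactly at its beats.
\item[(R2)] No release occurs near the beginning of a pause. Thus the neuron begins its pause at rest, with all its lines busy, and the charge does not fire it.
\end{itemize}

For $x\in\TT$ and a finite $Y\subset\TT$ we write $x\to Y$ if the following is true. For every open $W\supset Y$ there are a neighborhood $W'$ of $x$ and $T,c>0$ such that
\begin{equation}\label{arrow}
\Pb\bigl(C_{s+T}\ne C\ \text{ or }\ \Phi(s+T)\in W\bigr)\ge c
\end{equation}
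for every $s$ and every state at time $s$ with $\Phi(s)\in W'$. In particular, $x\to\emptyset$ means that near $x$ the clock grows with probability bounded below. In the next three proofs, (\ref{arrow}) is obtained by taking $\eps$ small enough.

\subsubsection{Three operations on phases}

Let $1_e$ be the coordinate vector of a free line $e$.

\begin{lemma}[shift]\label{shift}
Let $t$ be a beat at $x$ of a free line $e$ with source $u$. Suppose that no other line with source $u$ has this beat, and that $\sum_{f:\,t\in A_f}k_{fu}<m_u$. Then $x\to\{x+\eta1_e\}$ for all sufficiently small $\eta>0$.
\end{lemma}

\begin{proof}
Take $\eta$ so that $t$ is the only beat in $[t-2\eta;t+2\eta]$, and pause $u$ on $]t-\eta;t+\eta[$. By (R1), (R2) and (N1), $u$ does not fire during the pause. The line $e$ is therefore refilled in the slot following $t+\eta$. No other line is delayed.
\end{proof}

\begin{lemma}[capture]\label{capture}
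Suppose that at $x$ the class of a free line $e$ contains no other free line, and that $C\cup\{e\}$ is a clock. Then $x-\eta1_e\to\emptyset$ for all sufficiently small $\eta>0$.
\end{lemma}

\begin{proof}
Let $u=\sigma(e)$, let $Q$ be a common multiple of the delays in the class of $e$, and let $t$ be a late beat of $e$ at $x$. Take $\eta<\theta/3$ so that $t$ is the only beat of $x$ in $[t-3\eta;t+3\eta]$. Starting near $x-\eta1_e$, pause $u$ on $]t-2\eta;t+\eta[$. The line $e$ is released near $t-\eta$ and remains empty, because $k_{eu}<m_u$. Exactly at $t$ the lines of $C$ deliver at least $m_u-k_{eu}$ impulses to $u$, by (\ref{cover}). By (N2), $u$ fires at $t$. This gives $e$ exactly the phase $x_e$, and the clock grows.
\end{proof}

The third operation is the main one. Near a clock, releases may be so close together that an external impulse has almost no chance of falling between them. A uniform bound needs a program which never asks for this.

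\begin{lemma}[splitting]\label{split}
If $x$ is not generic, then $x\to Y$ for a finite set $Y$ of points, each having more classes than $x$.
\end{lemma}

\begin{proof}
Let $K$ be a class which has at least two lines and contains a free one. Let $Q$ be a common multiple of its delays.

Firstly, suppose that all lines of $K$ are free, have one source, and have a common beat $t$. We may take $t$ late. By Prop4, $K$ has a unique shortest line $e$, and $t+\Delta_e$ is a beat of $e$ only. Lemma~\ref{shift} applies. For $\eta$ outside a countable set, the shift puts $e$ into a class of its own.

Secondly, consider all other cases. Choose $n^2+1$ consecutive half-open intervals of length $Q$, so far to the right that all beats near them are late. Call them periods, and denote their union by $I_0$. For each neuron $v$ choose $\eta_v>0$ less than $\theta/2$ and less than a third of the least distance between beats near $I_0$. For a beat $t\in I_0$ of $K$ and a non-empty set $J$ of free lines having this beat, let $x^{t,J}$ be obtained from $x$ by giving each $e\in J$ the phase $t+\eta_{\sigma(e)}$. Let $Y$ be the set of these points.

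By avoiding countably many linear relations between the $\eta_v$, we ensure that at $x^{t,J}$ the lines of $J$ form new classes, one for each source. The number of classes then increases unless $J=K$ and $J$ has a single source. That was the first case.

Now we describe the program. Near a beat $t$, a line $e\in K$ is due to be released at $t+o_e$. We call $o_e$ its \emph{offset}. By (R1), $|o_e|<3\eps$ when the first pause begins, and lines of $C\cap K$ have offset $0$. At each beat $t\in I_0$ of $K$, pause every neuron $v$ on $]t-\eta_v;t+\eta_v[$. Let $o$ be the least current offset among all free lines of $K$. If $o>0$ and a line of $C$ with beat $t$ excites $v$, give $v$ the charge $m_v-1$. Otherwise give it no charge. Then
\begin{equation}\label{rest}
\text{every neuron is at rest immediately before } t+o .
\end{equation}
Indeed, the only releases in the pause before $t+o$ are those of lines of $C$ at the moment $t$, when $o>0$. Any neuron excited by them has been charged, so it fires at $t$ and is reset.

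Suppose that at some beat $t$ a non-empty set $J$ of released lines is not refilled during the pauses. We then finish these pauses and use the default from there on. Each $e\in J$ is refilled in the slot following $t+\eta_{\sigma(e)}$, and the final phase is within $5\eps$ of $x^{t,J}\in Y$.

Suppose that this never happens. During a pause, a neuron fires only at a release of a line of $K$. So a refilled line either keeps its offset or takes the larger offset of another line. The offsets are therefore non-decreasing and stay in a fixed set of at most $n+1$ numbers. They change at most $n^2$ times in total, and in one of the periods none of them changes.

In that period, each free line of $K$ with the least offset $o$ is refilled exactly at each of its releases. By (\ref{rest}) and (N1), its source receives at least $m$ impulses at that very moment. They come from lines of $K$ with offset $o$. By periodicity, these free lines together with $C$ satisfy (\ref{cover}). Thus the clock has grown.
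\end{proof}

\subsubsection{Accessibility of all phases}

\begin{lemma}\label{access}
For every non-empty open $U\subset\TT$ there are $T_0,c_0>0$ such that, from any state at any time $s$,
\begin{equation}\label{hit}
\Pb\bigl(C_t\ne C\ \text{ or }\ \Phi(t)\in U\ \text{ for some }t\in[s;s+T_0]\bigr)\ge c_0 .
\end{equation}
\end{lemma}

\begin{proof}
Call a point good if (\ref{hit}) holds, with some constants, for all $s$ and all states with $\Phi(s)$ in some neighborhood of this point. The set $B$ of the other points is closed and does not meet $U$. By compactness, it is enough to show that $B$ is empty. The Markov property gives
\begin{equation}\label{bad}
x\in B,\quad x\to Y\qquad\Rightarrow\qquad Y\cap B\ne\emptyset .
\end{equation}
Suppose that $B\neq\emptyset$. By Lemma~\ref{split} and (\ref{bad}), a point of $B$ with the largest number of classes is generic.

Number the free lines $e_1,\dots,e_n$ in order of non-increasing delay, putting autapses first among lines of equal delay. We prove the following statement by downward induction on $j$.
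\begin{quote}
$(S_j)$\quad If $x\in B$ is generic, then $B$ contains every point with the same first $j$ coordinates.
\end{quote}
The statement $(S_n)$ is trivial. The statement $(S_0)$ gives $B=\TT$, which is the required contradiction.

Assume $(S_j)$, take a generic $x\in B$, and put $e=e_j$, $u=\sigma(e)$. Let $Z$ be the set of phases $z$ such that $B$ contains all points beginning with $(x_1,\dots,x_{j-1},z)$. It is closed and contains $x_j$. We must show that it is the whole circle.

For $z\in Z$, choose the later coordinates so that each later line is alone in its class, and denote the resulting point of $B$ by $x(z)$. Suppose that $C\cup\{e\}$ is not a clock at $x(z)$. We check that Lemma~\ref{shift} applies to $e$. Since $x$ was generic, there are three possibilities for the class of $e$.

(a) The line $e$ is alone. Then any late beat will do, as $k_{eu}<m_u$.

(b) The class consists of $e$ and one earlier free line $f$. If $\Delta_f>\Delta_e$, one of any two consecutive late beats of $e$ is not a beat of $f$, and we use that one. If $\Delta_f=\Delta_e$, then $\sigma(f)\ne u$ by Prop4. Either $e$ is not an autapse and $k_{eu}=0$, or both lines are autapses and $k_{fu}=0$. In both cases $k_{eu}+k_{fu}<m_u$, and any late beat will do.

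(c) The class consists of $e$ and some lines of $C$. The inequality (\ref{cover}) for $C\cup\{e\}$ fails at a beat of $e$. The contribution of the class to its left-hand side is periodic, so it also fails at a late beat. No line of $C$ with source $u$ has that beat, because $C$ is a clock.

Thus $x(z)+\eta1_e\in B$ for all small $\eta>0$. All but countably many of these points are generic. By $(S_j)$ and closedness, $Z$ contains an arc $[z;z+\eta_0]$ with $\eta_0>0$.

This applies to $z=x_j$, because a line which is alone in its class cannot belong to a clock. If $Z$ is not the whole circle, let $[x_j;z]$ be the longest arc in $Z$ starting at $x_j$. It has positive length, and $C\cup\{e\}$ must be a clock at $x(z)$. The class of $e$ at $x(z)$ then contains a line of $C$, and hence no other free line. Lemma~\ref{capture} and (\ref{bad}) show that $x(z)-\eta1_e\notin B$ for small $\eta>0$. This contradicts $z-\eta\in Z$, and $(S_{j-1})$ is proved.
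\end{proof}

\subsubsection{Erasing the past}\label{erase}

\begin{lemma}\label{doeblin}
There are $T,c>0$ and, for every $s$, a time $s'\in\,]s;s+T]$ and a probability measure $\mu_s$ with the following property. From each state at time $s$ containing $C$,
\begin{equation}\label{either}
\Pb(C_{s'}\ne C)\ge c\qquad\text{or}\qquad \Pb(X_{s'}\in\cdot\,)\ge c\,\mu_s(\cdot).
\end{equation}
\end{lemma}

\begin{proof}
Fix a generic point $x^*$ and a moment $b$ which is not a beat. Take $b$ so large that the last beat $r_e<b$ of each free line $e$ is late, and so belongs to $e$ only. Choose $\eta<\theta/3$ such that the intervals $[r_e-2\eta;r_e+2\eta]$ are disjoint, precede $b$, and contain no other beats. The program pauses $u=\sigma(e)$ on $]r_e-\eta;r_e+\eta[$, and gives it exactly $m_u-k_{eu}$ external impulses in the next slot. Include $b$ in $I$, mark it, and fix $\eps$ as in Sec.~\ref{control}.

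Apply Lemma~\ref{access} to the open $\eps/2$-neighborhood $U$ of $x^*$. Choose $\tau$ in (\ref{bohr}) with $\tau+I\subset[s+T_0+2D;s+T]$, where $T$ does not depend on $s$. Let $s'$ be $\tau+b$, rounded down to the grid.

If $\Pb(C_{s+T_0}\ne C)\ge c_0/2$, the first alternative holds. Otherwise the phase reaches the closure of $U$ by the time $s+T_0$ with probability at least $c_0/2$. Run the program from this stopping time until $s'$.

By (N1) and (N2), each free line $e$ is refilled by the last of the prescribed $m_u-k_{eu}$ impulses. Given their number, the moment $\xi_e$ of that impulse is the maximum of independent uniform points in a fixed slot. Its distribution $\nu_e$ does not depend on the past or on the other neurons. Conditioning slot by slot, we get
\[
\Pb\bigl(\text{the program is obeyed, and }\xi_e\in G_e\text{ for all free }e\bigr)\ \ge\ q^{T/\ell+1}\prod_e\nu_e(G_e)
\]
for all Borel sets $G_e$.

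At the time $s'$ all neurons are at rest, because the last slot contains no release. A free line still holds the impulse it accepted at $\xi_e$, and the lines of $C$ have their fixed phases. So $X_{s'}$ is a fixed function of $(\xi_e)$. The second alternative holds, with $\mu_s$ the image of $\prod_e\nu_e$ under this function.
\end{proof}

\subsubsection{General relation}

We write $\tv$ for the total variation distance between distributions.

\begin{theorem}\label{main}
Let a finite network satisfy Cond0--Cond4 and Prop1--Prop4. For any initial distribution, the tail $\sigma$-field $\bigcap_t\sigma(X_r:r\ge t)$ is generated by the final clock $C_\infty$, up to null sets. If $X$ and $X'$ are started from any two initial distributions, then
\begin{equation}\label{relation}
\lim_{t\to\infty}\tv(X_t,X'_t)=\tv(C_\infty,C'_\infty).
\end{equation}
\end{theorem}

\begin{proof}
The final clock is tail measurable. Conversely, let $\mathcal A$ be a tail event. Denote by $H(t,\xi)$ its probability for the network started from the state $\xi$ at time $t$. For the same start, denote by $G(t,\xi)$ the probability that the clock ever grows. Let $t$ run through the integers. By L\'evy's zero--one law, $H(t,X_t)\to1_{\mathcal A}$ almost surely. For fixed $t_0$ and $t\ge t_0$,
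\[
G(t,X_t)\le\Pb(C_\infty\ne C_{t_0}\mid X_r,\ r\le t)\longrightarrow1_{\{C_\infty\ne C_{t_0}\}} .
\]
Hence $G(t,X_t)\to0$ almost surely.

Take a trajectory on which both limits hold, and apply Lemma~\ref{doeblin} to its final clock $C$. For large $t$ the first alternative in (\ref{either}) fails at $X_t$. Put $\alpha_t=\int H(t',\xi)\,\mu_t(d\xi)$. The second alternative and the Markov property give
\[
H(t,X_t)\ge c\,\alpha_t,\qquad 1-H(t,X_t)\ge c\,(1-\alpha_t).
\]
So $\alpha_t$ converges to the value of $1_{\mathcal A}$ on this trajectory. But $\alpha_t$ depends on the trajectory only through $C$. Outside a null set, therefore, trajectories with equal final clocks have equal values of $1_{\mathcal A}$. Apply this to two copies of the process which are conditionally independent given a common $C_\infty$. We obtain $\Pb(\mathcal A\mid C_\infty)\in\{0,1\}$, which proves the first statement.

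Let $\Pb,\Pb'$ be the laws of $X,X'$. Put $\mathbf M=(\Pb+\Pb')/2$ and $\varphi=d(\Pb-\Pb')/d\mathbf M$. By the Markov property,
\[
\tv(X_t,X'_t)=\tfrac12\,\mathbf E_{\mathbf M}\bigl|\mathbf E_{\mathbf M}(\varphi\mid X_r,\ r\ge t)\bigr| .
\]
By the reverse martingale theorem and the first statement applied to $\mathbf M$, the inner expectation converges in $L^1$ to $\mathbf E_{\mathbf M}(\varphi\mid C_\infty)$. This gives (\ref{relation}).
\end{proof}

\subsection{Stationary regime}

\begin{theorem}\label{alt}
For a finite network satisfying Cond0--Cond4 and Prop1--Prop4, exactly one of the following holds, with some $A,\gamma>0$.
\begin{itemize}
\item[(i)] A clock is inevitable: $\Pb(C_t=\emptyset)\le Ae^{-\gamma t}$ for every initial state.
\item[(ii)] There is a unique stationary distribution $\pi$ under which $C_t=\emptyset$ almost surely. Under $\pi$, the vector of phases at time $0$ has full support. Moreover,
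\begin{equation}\label{exp}
\tv(X_t,\pi)\le Ae^{-\gamma t}
\end{equation}
for every initial state from which $C_\infty=\emptyset$ almost surely.
\end{itemize}
If the network admits no clock, (\ref{exp}) holds for all initial states. If it admits one, there are two initial states with $\tv(X_t,X_t')=1$ for all $t$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{doeblin} with $C=\emptyset$ and $s=0$, obtaining a time $T_1$ and a measure $\mu$. Let $\Gamma$ be the set of states from which $C_\infty=\emptyset$ almost surely. A process started in $\Gamma$ is almost surely in $\Gamma$ at any later time. Every stationary distribution without a clock is concentrated on $\Gamma$.

Suppose that $\mu(\Gamma)<1$. Starting from $\mu$, a clock then appears within some time $T_2$ with positive probability. By (\ref{either}), from every state a clock appears within $T_1+T_2$ with probability bounded below. Iteration gives (i), and $\Gamma$ is empty.

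Suppose that $\mu(\Gamma)=1$. On $\Gamma$ the second alternative in (\ref{either}) holds. So the transition over the time $T_1$ contracts the distance $\tv$ between distributions on $\Gamma$ by the factor $1-c$. It has a unique fixed point $\pi$. The image of $\pi$ after any time is again a fixed point, so $\pi$ is stationary, and (\ref{exp}) follows.

To check the support, take any $x\in\TT$ and $\eps>0$. By Lemma~\ref{access}, the stationary process comes within $\eps$ of $x$ by the time $T_0$ with positive probability. Continue with the default program, with small enough slots, until a time $\tau>T_0$ from (\ref{bohr}). Then the vector $(\Phi_e(\tau)-\tau)_e$ is within $3\eps$ of $x$. By stationarity it has the same distribution as $\Phi(0)$.

If no clock is admitted, $\Gamma$ is the whole state space. Otherwise, start $X$ with a non-empty clock and $X'$ with the same clock shifted in time by $\theta$. The phases of its lines differ forever.
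\end{proof}

\begin{corollary}\label{res}
In the same setting, let at most $d$ lines excite any one neuron. Suppose that $\Delta_e/\Delta_f\ne i/j$ for all integers $1\le i\le j\le d$, whenever a line $f\ne e$ excites $\sigma(e)$. Then the network has a unique stationary regime, and (\ref{exp}) holds for all initial states.
\end{corollary}

\begin{proof}
Let $e$ be a shortest line of a non-empty clock. Since $k_{e\sigma(e)}<m_{\sigma(e)}$, each beat of $e$ is shared with another line $f$ of the clock which excites $\sigma(e)$. If $\Delta_e/\Delta_f$ is irrational, they share at most one beat. If it equals $i/j$ in lowest terms, then $i\le j$, and they share at most every $j$th beat of $e$. At most $d$ lines have to cover all beats of $e$, so $j\le d$ for one of them. This is excluded, so no clock is admitted.
\end{proof}

\subsection{Single neuron with several autapses}

\begin{theorem}\label{single}
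Let the network of Sec.~\ref{methods} consist of one neuron with excitatory autapses. If it admits a clock, then a clock is inevitable.
\end{theorem}

\begin{proof}
Write $k_e\ge1$ for the strength of the autapse $e$. Take a minimal non-empty clock $L$. Each class of a clock is itself a clock, as is seen from the late beats and periodicity. So $L$ is a single class, with a common period $Q$. By minimality, its lines can be numbered $e_1,\dots,e_M$ so that each $e_i$, $i\ge2$, shares a beat with an earlier line. Give the lines outside $L$ phases which put them in other classes. Choose late beats $t_2<\dots<t_M$ such that $t_i$ is shared by $e_i$ and an earlier line.

Let $\eta>0$ be such that $3M\eta$ is less than $\theta$ and less than all distances between beats near $[t_2;t_M]$. Define $x$ by decreasing the phase of each $e_i$ by $(i-1)\eta$. We show that $x\to\emptyset$, with $C=\emptyset$. Below, beats mean the unshifted ones, and we mark these as well.

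Let $o$ be the offset of $e_1$ when the first pause begins. At first, only $e_1$ is called \emph{caught}. Caught lines will keep the offset $o$. At each beat $t\in[t_2;t_M]$ of a caught line, proceed as follows.

If $t$ is none of the $t_i$, pause the neuron on $]t-\eta/2;t+\eta/2[$ with charge $m-1$. Only caught lines are released in this pause. The neuron fires at $t+o$ and refills them.

If $t=t_i$, the caught lines are $e_1,\dots,e_{i-1}$. Pause on $]t-(i-\frac12)\eta;t+\eta/2[$ with charge $m-1-k_{e_i}$. The only uncaught line released in this pause is $e_i$. It brings the number of impulses to $m-1$ and stays empty. The neuron fires at $t+o$, and $e_i$ becomes caught.

After $t_M$ the network contains the clock $L$ shifted by $o$. Thus a clock appears with positive probability from all states with phases near $x$. This is incompatible with the full support in case (ii) of Theorem~\ref{alt}.
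\end{proof}

As an example, take $m=2$ and all $k_e=1$. Then (\ref{cover}) says that each progression is covered by the others. Every integer satisfies one of the congruences
\[
0\ (\mathrm{mod}\ 2),\quad 0\ (\mathrm{mod}\ 3),\quad 1\ (\mathrm{mod}\ 4),\quad 5\ (\mathrm{mod}\ 6),\quad 7\ (\mathrm{mod}\ 12).
\]
These five progressions, together with $\ZZ$, form a clock. For the delays $1,2,3,4,6,12$ a clock is therefore inevitable, for every $\lambda$ and $y$.

The delays $1,2,3,4,6$ admit no clock. To see this, consider the shortest line of a clock. If its delay is $1$, the lines $2$ and $4$ leave a residue class modulo $4$ of its beats uncovered, and the lines $3$ and $6$ each cover at most a third of that class. If its delay is $2$, the same argument applies to the half of its beats left by the line $4$. If its delay is $3$, $4$ or $6$, the longer lines cover at most the fraction $3/4$, $1/3$ or $0$ of its beats, respectively. So this neuron forgets its initial state exponentially fast.

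\subsection{Networks with common delay}

In this section every neuron has one outgoing line. All lines are excitatory and have the same delay $\Delta$, and there are no autapses. We label a line by its source, and draw an edge from $u$ to $v$ if $k_{uv}>0$.

\subsubsection{Synchronization by noise}

Call a non-empty set $S$ of neurons \emph{self-supporting} if $\sum_{u\in S}k_{uv}\ge m_v$ for all $v\in S$. The lines of a clock which have a given phase form such a set. We assume that
\begin{equation}\label{minimal}
\text{the whole network is self-supporting, and no proper subset is.}
\end{equation}
Then the only non-empty clock consists of all lines with a common phase. The graph is strongly connected, since a strong component without incoming edges is self-supporting. Every strongly connected network with $\sum_uk_{uv}=m_v$ for all $v$ satisfies (\ref{minimal}). Recall that a graph is aperiodic if the lengths of its cycles have greatest common divisor $1$.

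\begin{theorem}\label{sync}
Let a network of this section satisfy (\ref{minimal}). If its graph is aperiodic, then from any initial state there is almost surely a moment $t_*$ such that all neurons fire at all moments $t_*+i\Delta$, $i\ge0$. The first such moment has an exponentially bounded tail. If the graph is periodic, and the network starts with empty lines and resting neurons, then almost surely no clock appears and (\ref{exp}) holds.
\end{theorem}

\begin{proof}
Let the graph be aperiodic. We have to exclude case (ii) of Theorem~\ref{alt}. Fix a neuron $v_0$. By (\ref{minimal}), the others can be numbered $v_1,\dots,v_{N-1}$ so that each $v_i$, $i\ge1$, receives fewer than $m_{v_i}$ impulses in total from the lines of the later neurons. Indeed, take as $v_i$ a neuron at which the set not yet numbered fails to be self-supporting.

In case (ii), with positive $\pi$-probability all lines are busy at time $0$, with release moments
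\[
0<s_0<s_1<\dots<s_{N-1}<\Delta .
\]
It is enough to show that a clock appears with positive probability from each such state.

The following behavior on $[0;\Delta]$ has positive probability. Each $v_i$, $i\ge1$, is fired by external impulses in $]s_{i-1};s_i[$, while its line is still busy, and receives no external impulses afterwards. By (N1) it does not fire again, so its line stays empty after $s_i$. The neuron $v_0$ is fired by external impulses at a moment $t_0\in\,]s_0;s_1[$, which refills its line. It is fired once more in $]s_{N-1};\Delta[$ and is then left at rest. The distribution of $t_0$ has no atoms. At the time $\Delta$ only the line of $v_0$ is busy.

A neuron $v$ may now carry a residual depolarization. Without further input this is a non-increasing function $R_v(t)\le V_0$, determined by the initial state. The integer
\[
j_v(t)=\lfloor(V_0-R_v(t))/h\rfloor
\]
is monotone and bounded, so it has finitely many jumps. Almost surely, no moment $t=t_0+i\Delta$ is one of them. At such a moment, $j_v(t)$ external impulses received in a sufficiently short interval before $t$ do not fire $v$, while one more impulse at $t$ does. For a resting neuron the same is true with $m_v-1$ impulses.

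For $i=1,2,\dots$, prepare in this way each neuron which is about to receive an impulse from a line at $t_0+i\Delta$, and give no other external impulses. Any finite number of these steps has positive probability. The neurons firing at $t_0+i\Delta$ are exactly the ends of walks of length $i$ from $v_0$. There are no other spikes, so their lines accept these spikes. In a strongly connected aperiodic graph, all neurons are such ends when $i$ is large. At that step a clock appears.

Now let the graph be periodic, and start with empty lines and resting neurons. A spike at time $t$ can be traced back along a walk, of some length $i$, to an external impulse at $t-i\Delta$. Almost surely, no two external impulses have moments congruent modulo $\Delta$. So neurons which fire simultaneously are ends of walks of equal length from one neuron. In a periodic graph they cannot be all the neurons, and no clock appears. Theorem~\ref{alt} gives (\ref{exp}).
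\end{proof}

\subsubsection{Exact PDF $p(t)$ and its moments}

Consider the aperiodic case of Theorem~\ref{sync}. After $t_*$, every neuron is fired and reset at each beat, and between the beats it receives only its own Poisson stream. Given $t_*$, different neurons and different intervals between beats are independent. Within such an interval a neuron produces the renewal stream of the isolated neuron, with PDF $p^0(t)$.

Put $P^0(t)=\int_t^\infty dt'\,p^0(t')$, and let $w=\sum_{j\ge1}(p^0)^{*j}$ be the renewal density. In each interval between beats, one ISI starts at the beat, and on average $w(\Delta-s)\,ds$ of them start when the time left to the next beat is $s$. By the law of large numbers, this time-to-live has the long-run distribution
\begin{equation}\label{fs}
f(s)=g(s)+a\,\delta(s-\Delta),\qquad a=\Bigl(1+\int_0^\Delta dt\,w(t)\Bigr)^{-1},\qquad g(s)=a\,w(\Delta-s).
\end{equation}
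Given $s$, the ISI is the smaller of $s$ and an ISI of the isolated neuron. Averaging over $f(s)$, we obtain the long-run PDF for any thresholds, any decay and any $\Delta$:
\begin{equation}\label{pdf}
p(t)=\chi(\Delta-t)\left(p^0(t)\Bigl(a+\int_t^\Delta ds\,g(s)\Bigr)+g(t)P^0(t)\right)+aP^0(\Delta)\,\delta(t-\Delta),
\end{equation}
where $\chi$ is the Heaviside step function. Its moments are
\begin{equation}\label{mom}
W_j=j\int_0^\Delta dt\;t^{j-1}P^0(t)\Bigl(a+\int_t^\Delta ds\,g(s)\Bigr),\qquad W_1=a\Delta .
\end{equation}
Neither expression depends on the graph or on its size.

Take threshold 2, and let $\Delta$ lie in the model-invariant initial segment, where $p^0(t)=\lambda^2te^{-\lambda t}$, \cite{VS}. Then $w(t)=\lambda(1-e^{-2\lambda t})/2$ on $[0;\Delta]$, and $a$, $g$ coincide with those of \cite{SV}. For $t\le\Delta$, Eq.~(\ref{pdf}) becomes
\begin{equation}\label{two}
\begin{split}
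p(t)={}&\frac{\lambda e^{-\lambda t}\left(2+5\lambda t+2\lambda^2t(\Delta-t)-(2+\lambda t)e^{-2\lambda(\Delta-t)}\right)}{3+2\lambda\Delta+e^{-2\lambda\Delta}}\\
&+\frac{4(1+\lambda\Delta)e^{-\lambda\Delta}}{3+2\lambda\Delta+e^{-2\lambda\Delta}}\,\delta(t-\Delta).
\end{split}
\end{equation}
The peak found in \cite{SV} for one autapse has $\lambda\Delta$ in place of $1+\lambda\Delta$. For the values $\lambda=62.5$~s$^{-1}$, $\Delta=4$~ms used there, its weight is $0.190$, while the weight in (\ref{two}) is $0.948$. Eq.~(\ref{two}) applies, for instance, to $N\ge3$ neurons on a circle, each exciting the next two. That network has no loop with fewer than $N/2$ edges.

\subsubsection{Dense networks}

Theorem~\ref{sync} does not tell how the waiting time depends on the size. In dense networks some clock appears almost as early as the delay allows.

\begin{proposition}\label{dense}
Take $N$ identical neurons with common delay $\Delta$. Put $k_{uv}=1$ with probability $\rho$ and $k_{uv}=0$ otherwise, independently for all $u\ne v$. Start with empty lines and resting neurons, and let $t_1$ be the moment of the first spike. If $N\rho^2/\ln N\to\infty$, then $\Pb(C_{t_1+\Delta}\ne\emptyset)\to1$ as $N\to\infty$.
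\end{proposition}

\begin{proof}
Before $t_1+\Delta$ no line is released, so the wiring plays no role. With probability tending to one, $t_1\le1$. Call a neuron ready if it receives exactly $m-1$ external impulses before $t_1+\Delta$, all during the last $\theta$ units of time. Condition on $t_1\le1$ and on the neuron $u$ which fires first, fixing the value of $t_1$. The other neurons are then ready independently, each with probability at least some $c>0$ which does not depend on $N$.

With probability tending to one, the set $S$ of ready targets of $u$ has at least $cN\rho/2$ elements. They all fire at $t_1+\Delta$ and fill their lines. The edges inside $S$ are independent of what has been used so far. By the Chernoff bound, the probability that some neuron of $S$ receives fewer than $m$ of these edges is at most $Ne^{-c'N\rho^2}\to0$, with $c'>0$. Otherwise $S$ is self-supporting, and its lines form a clock.
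\end{proof}

\section{Conclusions and Discussion}

We have described the long-time memory of every finite network satisfying Cond0--Cond4 and Prop1--Prop4. Independent Poisson inputs erase everything except the final clock, Eq.~(\ref{relation}). Whether a clock is possible is decided by the covering condition (\ref{cover}), in which neither the input intensities nor the decay of excitation appear. The forgetting of the initial state assumed in \cite{V15} for one neuron thus holds in all these networks outside finitely many hyperplanes of delays. It fails exactly when (\ref{cover}) has a non-empty solution.

The results bear on the question whether neuronal activity can be modeled by a Poisson process. The $\delta$-peak of \cite{SV} might be attributed to the smallness of a one-neuron network. Eq.~(\ref{pdf}) shows that, with a common delay, such a peak can carry most of the probability in arbitrarily large networks without short loops.

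The limits of the results should be kept in mind. A permanent clock needs exact relations between delays, and our proof of its permanence uses the absence of refractoriness and the rules for simultaneous events in Prop2 and Prop3. By Corollary~\ref{res}, an arbitrarily small generic change of the delays restores forgetting. The constants $A$ and $\gamma$ come from a compactness argument, and we have not estimated how they depend on the network size or on the distance to a resonance. Lines holding several impulses, lines able to trigger a resting neuron alone, and branching autapses are not covered.

\end{document}
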